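\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Explicit Almost Global Tracking of Strictly Feasible Attitude References with Reaction Wheel Constraints, and a Matching Worst-Case Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a closed-form attitude tracking law for a rigid spacecraft of known inertia whose reaction wheels span three axes and have hard momentum and torque limits. The limits hold from every admissible initial state. Tracking is achieved from almost every initial state, provided the reference rate and total momentum are bounded and the reference leaves some positive margin in both limits. The total momentum may exceed the wheel capacity, and an unmeasured external torque is allowed. The feedback is a truncated gradient of the Green's function of $\SO$, which makes the closed loop expand volume away from the reference. For attitude-independent torques and margins of size $\eps$, the settling time averaged over initial attitudes is $O(\eps^{-3})$. For every inertia with three distinct principal moments, we construct disturbed problems, with wheels of capacity $\eps$, on which no controller with a fixed preview horizon improves this order and no deterministic one converges from every initial state. In contrast, with no external torque and total momentum below the capacity of each of three identical orthogonal wheels, adding a planned maneuver gives global asymptotic stability and acquisition in time $O(\eps^{-1})$, also the best worst-case order.
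\end{abstract}

\section{Introduction}

A spacecraft can follow an attitude reference only if its wheels can supply the momentum and torque that the reference demands. Urrios, Vazquez and Pacheco-Ramos~\cite{urrios} seek laws that are \emph{explicit}, \emph{globally asymptotically stable} (GAS) and \emph{safe} with respect to both wheel limits. Their tracking result needs a total momentum below the capacity of one wheel, a slow reference and a restricted initial error. They leave aggressive references, disturbances, redundant wheels and zero-speed crossings open. The underlying question is whether a reference that can be \emph{followed} within the limits can also be \emph{acquired} within them. The obstacle is that, far from the reference, the gyroscopic terms can be much larger than the authority left for feedback. Earlier work addresses parts of this question.

\smallskip
\noindent\textbf{Lyapunov designs (Explicit, restricted tasks).} Saturated laws~\cite{su,martins} bound the torque but not the stored momentum. Manchester~\cite{manchester} accounts for actuator limits in almost global flat-spin recovery, which concerns a spin direction. The tracking law of~\cite{urrios}, the closest to ours, cancels the gyroscopic torque and therefore needs it to be small along the whole transient.

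\smallskip
\noindent\textbf{Barrier programs and governors (Safe, conditional convergence).} Quadratic programs with barrier functions~\cite{shahraki} enforce both limits, but relax the convergence condition. Reference governors~\cite{nakano} converge to constant targets from admissible sublevel sets.

\smallskip
\noindent\textbf{Weak control of incompressible flows (Global, flow known in advance).} Arbitrarily small inputs suffice to steer a volume-preserving system under suitable conditions~\cite{lobry,burago,kryzhevich}, and recurrence gives controllability with momentum exchange devices~\cite{tiwari}. In simulations of the pursuit of a drifting particle, controls that know the future outperform reactive ones~\cite{calascibetta}. Chaos control~\cite{ogy} waits for the free motion to approach the target, which need not happen here.

\smallskip
\noindent\textbf{Density functions (Almost global).} Rantzer~\cite{rantzer} deduces convergence of almost all solutions from a positive divergence, an idea applied to rotations in~\cite{vasconcelos}. Harmonic potentials are used in path planning to avoid spurious minima~\cite{connolly}. Our design builds on both ideas.

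\smallskip
This paper shows that, with bounded data, any positive margin suffices for almost global tracking (Theorem~\ref{thm:stability}) under hard constraints (Theorem~\ref{thm:safety}). The gyroscopic drift is not cancelled. It preserves volume on $\SO$, whatever the wheels and the disturbance do as functions of time. We add a small feedback that expands volume everywhere outside a small capture ball. Since the total volume is finite, almost every solution enters that ball.

We then show that two apparent weaknesses of this law cannot be avoided in the worst case (Theorem~\ref{thm:lower}). Under external torques, no deterministic controller with a fixed preview horizon tracks all strictly feasible references globally, even if it is hybrid or optimization-based. This differs from the topological obstruction of~\cite{bhat}, which switching removes. Nor can such a controller, even a randomized one, improve the inverse-cubic order of the mean settling time. In the torque-free setting of~\cite{urrios} both weaknesses can be removed by using memory (Proposition~\ref{prop:gas}).

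Section~\ref{sec:dyn} sets up the model and Section~\ref{sec:ctrl} analyzes the law. Section~\ref{sec:global} treats arbitrary initial states, Section~\ref{sec:limits} proves the limits, and Section~\ref{sec:conclusion} concludes.

\section{Attitude Dynamics}
\label{sec:dyn}

\subsection{Problem Statement}

The spacecraft has inertia $J=J^T\succ0$, with extreme eigenvalues $J_{\min}$ and $J_{\max}$. The spin axes of its $n$ wheels are the columns of $G\in\mathbb R^{3\times n}$, which has rank three and right inverse $G^+=G^T(GG^T)^{-1}$. The wheel momenta $h$ and torques $u$ must satisfy
\begin{equation}
h\in\mathcal B\triangleq\textstyle\prod_i[h_i^-,h_i^+],\qquad |u_i|\le\bar u_i .
\label{eq:limits}
\end{equation}
Choosing $h_i^->0$ forbids zero-speed crossings. We always take $h(0)\in\mathcal B$. The state, $J$ and $G$ are known. The goal is to track a reference $\dot R_d=R_d\omega_d^\times$, with $\omega_d$ locally Lipschitz.

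\subsection{Attitude Representation}

The matrix $R\in\SO$ maps body to inertial coordinates, and $\dot R=R\omega^\times$. Write the error as $E\triangleq R_d^TR=\exp(\theta a^\times)$, with angle $\theta\in[0,\pi]$ and unit axis $a$. With $w\triangleq\omega-\omega_d$,
\begin{equation}
\dot E=(E\omega_d^\times-\omega_d^\times E)+Ew^\times .
\label{eq:E}
\end{equation}
The bracket rotates $a$ and leaves $\theta$ fixed. For $0<\theta<\pi$, the last term contributes $\frac12(a\times w+\cot(\theta/2)w_\perp)$ to $\dot a$, where $w_\perp$ is the part of $w$ normal to $a$. Hence
\begin{equation}
\dot\theta=a^Tw,\qquad
\|\dot a\|\le\|\omega_d\|+\frac{\|w_\perp\|}{2\sin(\theta/2)} .
\label{eq:polar}
\end{equation}
We write $\vol$ for the Haar probability measure on $\SO$. It is proportional to $(1-\cos\theta)\,d\theta\,da$. Relations involving derivatives are meant almost everywhere.

\subsection{Dynamics and Feasibility}

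Let $\tau(t,R)$ be the external torque in inertial coordinates. It is measurable in $t$, and it is bounded and Lipschitz in $R$ uniformly on bounded time intervals. The dynamics are
\[
J\dot\omega+\omega\times(J\omega+Gh)=-Gu+R^T\tau,\qquad\dot h=u.
\]
In terms of the total inertial momentum $H\triangleq R(J\omega+Gh)$,
\begin{equation}
\omega=J^{-1}(R^TH-Gh),\quad \dot H=\tau(t,R),\quad \dot h=u .
\label{eq:model}
\end{equation}
We use $(R,H,h)$ as the state. The wheel momentum demanded by the reference is
\begin{equation}
h_d(t,H)\triangleq G^+(R_d^TH-J\omega_d)+\eta(t),
\label{eq:hd}
\end{equation}
where $\eta(t)\in\ker G$ is any chosen locally Lipschitz null motion.

\smallskip
\noindent\textbf{Assumption (F)} (strict feasibility): for known constants $\mu,\nu>0$ and $\bar H,\bar\omega$, and for all $t\ge0$,
\begin{gather}
h_i^-+\mu\le h_{d,i}\le h_i^+-\mu,\qquad |\dot h_{d,i}|\le\bar u_i-\nu,
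\label{eq:F}\\
\|H\|\le\bar H,\qquad\|\omega_d\|\le\bar\omega .\notag
\end{gather}

A solution along which (F) holds is called \emph{feasible}. If $\tau$ does not depend on $R$, in particular if $\tau=0$, then (F) concerns only the reference, $\tau$ and $H(0)$, and puts no restriction on the initial error. The bounds $\bar H,\bar\omega$ need not be small.

Any admissible motion that coincides with the reference has $h=h_d$ for some $\eta$. So \eqref{eq:F} with $\mu=\nu=0$ is necessary for following the reference exactly. The tracking assumptions (A1)--(A3) of~\cite{urrios}, evaluated on the reference, imply (F).

\section{Feedback Control Law}
\label{sec:ctrl}

\subsection{Green's Function and Tracking Control Law}

Let $m$ be the largest Euclidean norm of a row of $G^+J$, and put
\[
L\triangleq\frac{\bar H}{2}\Big(\frac1{J_{\min}}-\frac1{J_{\max}}\Big),\qquad
\Omega\triangleq\bar\omega+\frac{\bar H}{J_{\min}} .
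\]
Choose a gain $k>0$ and a capture radius $r>0$ with
\begin{equation}
k\ge2L,\qquad r\le\min\Big\{1,\ \frac{\mu}{mk},\ \frac{\nu}{mk(6k+\Omega)}\Big\}.
\label{eq:gains}
\end{equation}
The radial derivative of the Green's function of $\SO$ is proportional to
\[
g(\theta)\triangleq\frac{\pi-\theta+\sin\theta}{1-\cos\theta}.
\]
This function decreases from $+\infty$ to $0$ on $(0,\pi]$ and satisfies
\begin{equation}
g'+g\cot(\theta/2)=-1 .
\label{eq:green}
\end{equation}
Set $\gamma\triangleq kr/g(r)$ and define the feedback vector
\begin{equation}
v(E)\triangleq\phi(\theta)\,a,\qquad \phi(\theta)\triangleq\min\{k\theta,\ \gamma g(\theta)\}.
\label{eq:v}
\end{equation}
It is proportional for $\theta\le r$ and becomes \emph{weaker} as the error grows beyond $r$.

Let $T_0\triangleq\max_i(h_i^+-h_i^-)/\bar u_i$ and $T_1\triangleq T_0+1/k$. The start-up ramp $\beta(t)$ equals $0$ for $t\le T_0$, equals $1$ for $t\ge T_1$, and is affine in between. The control law is
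\begin{equation}
\begin{aligned}
h_c&=\sat_{\mathcal B}\big(h_d+\beta\,G^+Jv(E)\big),\\
u_i&=\bar u_i\sign(h_{c,i}-h_i),
\end{aligned}
\label{eq:ctrl}
\end{equation}
where $\sat_{\mathcal B}$ clips each component to its interval. It uses neither $\tau$ nor $\dot\omega_d$, and it is memoryless after $T_1$.

\begin{remark}[Well-posedness and size of the feedback]
The second line of \eqref{eq:ctrl} is an ideal rate limiter driven by the wheel speed command $h_c$. Solutions are meant in Filippov's sense, with $\sign0=[-1,1]$. Since $g(2\pi-\theta)=-g(\theta)$, the map $v$ is smooth across $\theta=\pi$, and it is Lipschitz on $\SO$. Solutions exist for all $t\ge0$ because $u$ and $\tau$ are locally bounded.

From $g(r)\ge g(1)>\pi$ we get $\pi\gamma\le kr$. With \eqref{eq:green} and $\theta\cot(\theta/2)\le2$, this gives
\begin{equation}
0\le\phi\le kr,\qquad \theta|\phi'|\le3kr .
\label{eq:phi}
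\end{equation}
Also $g(r)\le\pi/(1-\cos r)$ and $1-\cos r\ge11r^2/24$, so $\gamma\ge kr^3/7$.
\end{remark}

\subsection{Stability}

Define the capture time $t_c\triangleq\inf\{t\ge T_1:\theta(t)\le r\}$ and the weighted initial error
\[
d_0\triangleq e^{LT_1}\big(\theta(0)+T_0\|J^{-1}G\|\,\|h(0)-h_d(0)\|\big).
\]

\begin{theorem}[Almost global tracking]
\label{thm:stability}
Apply control \eqref{eq:ctrl} to system \eqref{eq:model}, with gains satisfying \eqref{eq:gains}, and fix any $h(0)\in\mathcal B$.
\begin{enumerate}
\item[(a)] Along every feasible solution,
\[
\theta(t)\le\theta(t_c)e^{-k(t-t_c)/2}\quad\text{for }t\ge t_c,
\]
and $\|\omega-\omega_d\|+\|h-h_d\|$ is at most a constant times $\theta$ for $t\ge T_0$. If $d_0\le r$, then $t_c=T_1$ and $\theta\le d_0$ at all times.
\item[(b)] The pairs $(R(0),H(0))$ from which some feasible solution has $t_c=\infty$ form a set of measure zero.
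\item[(c)] Suppose $\tau$ is independent of $R$, and fix any $H(0)$ for which (F) holds. Then the reference is locally exponentially stable in the variables $(R,h)$, and for $t\ge T_1$
\begin{equation}
\vol\{R(0):t_c>t\}\le e^{3/2-\gamma(t-T_1)} .
\label{eq:tail}
\end{equation}
Thus tracking is achieved from almost every attitude, and the mean of $t_c$ is at most $T_1+5/(2\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1 (error equation).}
Consider a feasible solution. Each component of $G^+Jv$ has modulus at most $mkr\le\mu$, so the clipping in \eqref{eq:ctrl} is inactive. With $z\triangleq h-h_c$, equations \eqref{eq:model} and \eqref{eq:hd} give
\begin{equation}
w=\underbrace{J^{-1}(E^T-I)R_d^TH-\beta\phi\,a}_{w_0}-J^{-1}Gz .
\label{eq:w}
\end{equation}
We have $\|E^T-I\|=2\sin(\theta/2)\le\theta$ and $a^T(E^T-I)=0$. In $a^TJ^{-1}(E^T-I)$ we may therefore subtract $\frac12(J_{\min}^{-1}+J_{\max}^{-1})I$ from $J^{-1}$. By \eqref{eq:polar},
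\begin{equation}
|\dot\theta+\beta\phi|\le L\theta+\|J^{-1}G\|\,\|z\| .
\label{eq:theta}
\end{equation}
This also holds at almost every time with $\theta\in\{0,\pi\}$, since then $\dot\theta=\phi=0$.

\textit{Step 2 (the wheels follow their command).}
On $[0,T_0]$ we have $h_c=h_d$ and $|\dot h_{d,i}|<\bar u_i$. So $|z_i|$ is nonincreasing: each wheel moves at full torque until it meets $h_{d,i}$, and then stays on it. Equivalently, $h=b(t,H)$, where $b_i(t,H)$ is $h_{d,i}(t,H)$ clipped to
\[
[h_i(0)-\bar u_it,\ h_i(0)+\bar u_it].
\]
For $t\ge T_0$ this interval contains $[h_i^-,h_i^+]$. Hence $b=h_d$ for $t\ge T_0$, and $z(T_0)=0$.

Next we bound $\dot v=\phi'\dot\theta a+\phi\dot a$. If $w$ is replaced by $w_0$ in \eqref{eq:E}, then \eqref{eq:polar} and \eqref{eq:w} give
\[
|\dot\theta|\le(L+k)\theta\le\tfrac32k\theta,\qquad\|\dot a\|\le\Omega .
\]
Since $v$ is Lipschitz, the remaining term of \eqref{eq:w} changes $\dot v$ by at most $C\|z\|$, for some constant $C$. By \eqref{eq:phi},
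\[
\|\dot v\|\le kr(\tfrac92k+\Omega)+C\|z\| .
\]
At $\theta=r$ we use one-sided derivatives, and at $\theta=\pi$ continuity. Where $\theta=0$, $\dot v=0$ almost everywhere.

The ramp adds $\|\dot\beta v\|\le k^2r$. So \eqref{eq:F} and \eqref{eq:gains} give $|\dot h_{c,i}|\le\bar u_i+mC\|z\|$, and therefore $\frac d{dt}|z_i|\le mC\|z\|$. Gronwall's inequality yields $z=0$ for all $t\ge T_0$. Altogether,
\begin{equation}
h=b(t,H)+\beta\,G^+Jv(E)\qquad\text{for all }t\ge0 .
\label{eq:slide}
\end{equation}

\textit{Step 3 (capture).}
For $t\ge T_1$, \eqref{eq:theta} gives $\dot\theta\le L\theta-\phi(\theta)$. The right side is at most $-k\theta/2$ for $\theta\le r$, and is negative near $\theta=r$. This proves the decay after $t_c$. The bounds on $w$ and $h-h_d$ follow from \eqref{eq:w}, \eqref{eq:slide} and $\phi\le k\theta$. Finally, $\|z\|$ is nonincreasing and vanishes after $T_0$, so \eqref{eq:theta} gives $\theta\le d_0$ on $[0,T_1]$. This proves (a) and the stability claim in (c).

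\textit{Step 4 (divergence).}
By \eqref{eq:slide}, every feasible solution solves
\begin{equation}
\begin{aligned}
\dot R&=R\big[J^{-1}(R^TH-Gb(t,H))-\beta v(R_d^TR)\big]^\times,\\
\dot H&=\tau(t,R).
\end{aligned}
\label{eq:reduced}
\end{equation}
This system is locally Lipschitz on all of $\SO\times\mathbb R^3$ and has a global flow $\Phi_t$. We compute its divergence for the product of Haar and Lebesgue measure.

The second equation contributes zero, because $\tau$ does not depend on $H$. For an orthonormal basis $p_1,p_2,p_3$, the fields $X_j=Rp_j^\times$ preserve Haar measure. So a field $Rf(R)^\times$ has divergence $\sum_jp_j^TX_jf$. As $X_j(R^TH)=(R^TH)\times p_j$, the drift contributes
\[
\tr\big(J^{-1}(R^TH)^\times\big)=0,
\]
the trace of a symmetric matrix times a skew one. The term containing $b$ contributes zero, since $b$ does not depend on $R$.

After left translation by $R_d^T$, the feedback is the radial field $-\beta\phi\,\partial_\theta$. The total divergence is thus
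\[
-\beta\,\frac{((1-\cos\theta)\phi)'}{1-\cos\theta}
=-\beta\big(\phi'+\phi\cot(\theta/2)\big).
\]
It is at least $-3k\beta$ for $\theta<r$. By \eqref{eq:green}, it equals $\beta\gamma$ for $\theta>r$.

\textit{Step 5 (volume count).}
For $t\ge T_1$, let $A_t$ be the set of initial points whose solution of \eqref{eq:reduced} has $\theta>r$ on $[T_1,t]$ and $\|H(t)\|\le\bar H$. Liouville's formula holds for Lipschitz fields at almost every initial point. Since $\int_0^{T_1}3k\beta\,dt=3/2$, the Jacobian of $\Phi_t$ is at least $e^{-3/2+\gamma(t-T_1)}$ almost everywhere on $A_t$.

The map $\Phi_t$ is injective and sends $A_t$ into $\SO\times\{\|H\|\le\bar H\}$. So $A_t$ has measure at most $\frac43\pi\bar H^3e^{3/2-\gamma(t-T_1)}$. The set in (b) lies in every $A_t$, which proves (b).

In case (c), $H(t)$ is a given function of time. The same count on $\SO$ alone gives \eqref{eq:tail}. The mean follows from $\int_0^\infty\min\{1,e^{3/2-\gamma s}\}\,ds=5/(2\gamma)$.
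\end{proof}

Part (b) covers attitude-dependent torques such as the gravity gradient. It says that, from almost every state, tracking is achieved unless (F) fails at some time. In part (c), suppose $\mu$ and $\nu$ are of order $\eps$, while $J,G,\bar H,\bar\omega,T_0$ and $k$ are fixed. The largest $r$ allowed by \eqref{eq:gains} is then of order $\eps$, and the mean capture time is $O(\eps^{-3})$.

\subsection{Safety}

\begin{theorem}[Unconditional constraint satisfaction]
\label{thm:safety}
Every solution of \eqref{eq:model} under control \eqref{eq:ctrl} with $h(0)\in\mathcal B$ satisfies \eqref{eq:limits} for all $t\ge0$, whether or not (F) holds.
\end{theorem}
\begin{proof}
\textit{Torque.} The bound is immediate from \eqref{eq:ctrl}.

\textit{Angular momentum.} Since $h_{c,i}\le h_i^+$, we have $\dot h_i=-\bar u_i$ wherever $h_i>h_i^+$. So $\max\{h_i-h_i^+,0\}$ is nonincreasing and remains zero. The lower bound is treated in the same way.
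\end{proof}

\section{Extension to Every Initial State}
\label{sec:global}

\subsection{A Random Start-Up Pulse}

Put $\ell\triangleq\bar\omega+3\bar H/J_{\min}+\mu/m$ and $\Delta\triangleq1/(2\ell)$. Draw $\zeta$ uniformly from the ball of radius $\min\{\mu,\nu\Delta/2\}/m$ about $0\in\mathbb R^3$. Delay the ramp $\beta$ by $\Delta$. On $[T_0,T_0+\Delta]$, command $h_c=\sat_{\mathcal B}(h_d+\psi G^+J\zeta)$, where $\psi(t)$ is the symmetric triangular pulse of height one.

\begin{proposition}[Convergence with probability one]
\label{prop:random}
If $\tau$ is independent of $R$ and (F) holds, this modified law respects \eqref{eq:limits} and achieves tracking with probability one from every $(R(0),h(0))\in\SO\times\mathcal B$.
\end{proposition}
\begin{proof}
Safety follows as in Theorem~\ref{thm:safety}. The pulse fits within both margins, so it is not clipped and $h=h_c$ while it lasts. A variation $d\zeta$ produces a variation $R\xi^\times$ of the attitude, with $\xi(T_0)=0$ and
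\[
\dot\xi=\big(J^{-1}(R^TH)^\times-\omega^\times\big)\xi-\psi\,d\zeta .
\]
As in \eqref{eq:w}, $\|\omega\|\le\bar\omega+2\bar H/J_{\min}+\mu/m$, so the matrix here has norm at most $\ell$. Its transition matrices are within $e^{1/2}-1<1$ of the identity, and their $\psi$-weighted average is invertible. Hence $\zeta\mapsto R(T_0+\Delta)$ is a local diffeomorphism, and preimages of null sets are null. By Steps 4 and 5 above, the attitudes at time $T_0+\Delta$ that are never captured form a null set.
\end{proof}

Because the initial state is arbitrary, this law can take over from any other safe controller at a fixed time.

\subsection{Global Asymptotic Stability without External Torque}

We now take the setting of~\cite{urrios}: $\tau=0$, $G=I$, $h_i^\pm=\pm h_{\max}$, $\bar u_i=u_{\max}$ and $H_0\triangleq\|H\|<h_{\max}$. Every admissible motion then has
\[
\|\omega\|\le\omega_{\max}\triangleq(H_0+\sqrt3h_{\max})/J_{\min}.
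\]
A reference has \emph{relative margin} $\eps$ if \eqref{eq:F} holds with $\mu=\eps h_{\max}$ and $\nu=\eps u_{\max}$. A controller is \emph{causal} if it uses no future values of the reference. The next proof uses time scaling of trajectories~\cite{hollerbach} and the classical mirror strategy of pursuit games.

\begin{proposition}[GAS tracking and its cost]
\label{prop:gas}
In this setting the following hold.
\begin{enumerate}
\item[(a)] For every reference of relative margin $\eps\in(0,1]$ and every initial state, a causal, optimization-free maneuver respecting \eqref{eq:limits} puts the spacecraft exactly on the reference within time $C/\eps$. The constant $C$ depends only on $J,h_{\max},u_{\max},H_0$. Executing this maneuver before starting \eqref{eq:ctrl} whenever $d_0>r$ makes the reference GAS.
\item[(b)] Let $H=0$ and $\eps\in[0,1)$, and let the spacecraft start at rest. For every deterministic causal controller respecting \eqref{eq:limits}, some reference of relative margin $\eps$ keeps $\theta\ge\pi/2$ up to time $\pi/(4\omega_{\max}\eps)$, and forever if $\eps=0$.
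\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1 (braking).}
Until $\omega=0$, apply
\[
u=\tfrac12u_{\max}\big(\omega/\|\omega\|-h/h_{\max}\big).
\]
Then $h$ is a first-order filter of a signal with values in $\mathcal B$, so \eqref{eq:limits} holds. Since $\omega^Th=\omega^TR^TH-\omega^TJ\omega\le H_0\|\omega\|$,
\[
\tfrac d{dt}\big(\tfrac12\omega^TJ\omega\big)=-\omega^Tu
\le-\tfrac12u_{\max}\big(1-H_0/h_{\max}\big)\|\omega\| .
\]
The spacecraft therefore stops in a uniformly bounded time.

\textit{Step 2 (reaching the start of the reference).}
If $(R(t),h(t))$ is an admissible motion with momentum $-H$, then $(R(-t),-h(-t))$ is one with momentum $H$. Integrate Step 1 from $(R_d(0),-h_d(0))$ with momentum $-H$, and reverse the result. This gives an admissible motion from a rest state to $(R_d(0),h_d(0))$.

Join the two rest states by a smooth rest-to-rest rotation about a fixed axis. It requires $h=R^TH-J\omega$ and $u=(R^TH)\times\omega-J\dot\omega$. As $H_0<h_{\max}$, both are admissible for a sufficiently long fixed duration. We thus reach $(R_d(0),h_d(0))$ at a time $t_1$ bounded independently of $\eps$, the reference and the initial state.

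\textit{Step 3 (catching up).}
Follow $R(t)=R_d(\sigma(t))$, with $\sigma(t_1)=0$ and $\dot\sigma=1+\rho$. Here $\rho\ge0$ is a trapezoidal pulse starting at $t_1$, of integral $t_1$, with height and slopes at most $c\eps$. Its duration can be taken at most $t_1/(c\eps)+2$. We have $\sigma(t)\le t$, with equality once the pulse ends. The wheel momentum is
\[
h=h_d(\sigma)-\rho J\omega_d(\sigma).
\]
Both $\omega_d$ and $J\dot\omega_d=(R_d^TH)\times\omega_d-\dot h_d$ are uniformly bounded. So $h$ and $\dot h$ differ from $h_d(\sigma)$ and $\dot h_d(\sigma)$ by $O(c\eps)$, and a small fixed $c$ ensures \eqref{eq:limits}.

After the maneuver, start \eqref{eq:ctrl} with its clock reset. By Theorem~\ref{thm:stability} the error stays zero. The same theorem gives stability and convergence when $d_0\le r$. This proves (a).

\textit{Step 4 (lower bound).}
Fix a rotation $Q$ by the angle $\pi$, and put $s_0=\pi/(4\omega_{\max})$. Define
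\[
R_d(t)=QR(\sigma(t)),\qquad\sigma(t)=(1-\eps)\max\{t-s_0,0\}.
\]
By causality, this determines the reference and the response successively on intervals of length $s_0$. Since $H=0$ and $\omega(0)=0$, we have $h_d=(1-\eps)h(\sigma)$, so the reference has relative margin $\eps$. The triangle inequality gives
\[
\theta(t)\ge\pi-\omega_{\max}(t-\sigma(t))\ge\tfrac34\pi-\omega_{\max}\eps t,
\]
which proves (b).
\end{proof}

Part (a) replaces assumptions (A2) and (A3) of~\cite{urrios} by strict feasibility and makes tracking global. Unlike \eqref{eq:ctrl}, the maneuver stores the past reference and is partly open-loop. Part (b) shows that the margin cannot be dropped.

\section{Performance Limits}
\label{sec:limits}

\subsection{Setup}

Fix units, and take $G=I$, $h_i^\pm=\pm\eps$, $\bar u_i=\eps$ and $H(0)=0$. A \emph{scenario} is a pair of functions $(R_d(t),\tau(t))$ with $R_d(0)=I$.

A \emph{controller with preview $P$} assigns to each scenario a wheel history satisfying \eqref{eq:limits}. Its restriction to $[0,t]$ must be a measurable function of the initial state, an independent random seed and the scenario on $[0,t+P]$. The controller is \emph{deterministic} if it uses no seed. This class includes hybrid laws, barrier programs, governors and predictive controllers of horizon $P$, even if they measure $\tau$. For a tolerance $\theta_*$, the settling time is $T_s\triangleq\sup\{t:\theta(t)\ge\theta_*\}$, with $\sup\emptyset=0$.

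\subsection{Impossibility of GAS and the Inverse-Cubic Bound}

\begin{theorem}[Limits under external torque]
\label{thm:lower}
Let $J$ have three distinct eigenvalues, and fix $P\ge0$ and $\delta>0$. There are constants $\theta_*\in(0,1)$ and $C,\eps_0>0$, and a family of scenarios carrying a probability measure, all independent of $\eps$, with the following properties. Every scenario has $\|\tau\|,\|\omega_d\|\le\delta$ and satisfies (F) with $\mu=\nu=\eps$ and $\bar H=J_{\max}\delta$. For $\eps\le\eps_0$ and every initial state with $\theta(0)\ge\theta_*$:
\begin{enumerate}
\item[(a)] every deterministic controller with preview $P$ has $T_s=\infty$ in some scenario of the family;
\item[(b)] every controller with preview $P$ satisfies
\begin{equation}
\Pr(T_s<t)\le C\eps^3(1+t)\qquad\text{for all }t\ge0,
\label{eq:lower}
\end{equation}
where the probability is over the scenario and the seed.
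\end{enumerate}
\end{theorem}

The idea is that short sequences of slews can impose any volume-preserving linear map on a small error. The moment of order $-3$ of the error is then critical, as is known for incompressible stochastic flows~\cite{baxendale}. We show that bounded control cannot overcome this.

\begin{proof}
\textit{Step 1 (effect of a slew).}
Given a reference with $\omega_d(0)=0$, set $H=R_dJ\omega_d$ and $\tau=\dot H$. Then $h_d\equiv0$, so \eqref{eq:F} holds with $\mu=\nu=\eps$, and
\[
\dot E=E\big[(J^{-1}E^TJ-E^T)\omega_d-J^{-1}h\big]^\times .
\]
Let $p_1,p_2,p_3$ be a right-handed principal frame, with $Jp_i=J_ip_i$, and write $e=\theta a$. If $\omega_d=\lambda(t)p_i$ with $\lambda$ bounded, then for small $e$
\begin{equation}
\begin{aligned}
\dot e&=\lambda(t)B_ie+O(\|e\|^2+\eps),\\
B_i&\triangleq(J_iJ^{-1}-I)p_i^\times .
\end{aligned}
\label{eq:lin}
\end{equation}
So a slew by the angle $s$ about $p_i$ acts on the linearized error by $\exp(sB_i)$, however slowly it is performed.

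\textit{Step 2 (slews generate $\mathrm{SL}(3)$).}
Let $M_{ij}=p_ip_j^T$. Then
\[
B_3=\frac{J_1-J_3}{J_1}M_{12}+\frac{J_3-J_2}{J_2}M_{21},
\]
and $B_1,B_2$ follow by cyclic permutation. Denote by $c_{ij}$ the coefficient of $M_{ij}$ in these matrices. We have
\begin{align*}
[B_3,B_1]&=c_{12}c_{23}M_{13}-c_{32}c_{21}M_{31},\\
B_2&=c_{13}M_{13}+c_{31}M_{31}.
\end{align*}
The determinant of this pair is
\[
c_{12}c_{23}c_{31}+c_{32}c_{21}c_{13}
=\frac{2(J_1-J_3)(J_2-J_1)(J_3-J_2)}{J_1J_2J_3},
\]
which is nonzero. The Lie algebra generated by the $B_i$ therefore contains $M_{13}$ and $M_{31}$. By cyclic symmetry it contains every $M_{ij}$ with $i\ne j$, so it is $\mathfrak{sl}(3)$.

We use a standard fact~\cite{jurdjevic}. If matrices $B_i$ generate the Lie algebra of a connected group, then every group element is a finite product of factors $\exp(sB_i)$. Moreover, one such product, as a function of its parameters $s$, has a smooth right inverse on a nonempty open subset of the group.

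Let $D=\diag(2,1,\frac12)$, and cover the compact set $D\cdot\SO$ by finitely many translates of that open subset. This gives a Borel rule that writes each $DO$, $O\in\SO$, as a product with uniformly bounded length and parameters.

\textit{Step 3 (the scenarios).}
Associate with $O$ a block of duration $T$: a pause of length $P$, followed by smooth rest-to-rest slews realizing $DO$. A large fixed $T$ ensures $\|\omega_d\|,\|\tau\|\le\delta$ for all $O$. A scenario is a concatenation of blocks $O_0,O_1,\dots$. Under the probability measure, the $O_j$ are independent and Haar distributed.

Write $e_j=e(jT)$ and $x_j=\theta(jT)$. Because of the pause, $e_j$ depends only on the seed and on $O_0,\dots,O_{j-1}$. There is $C_0\ge1$ such that, for $\eps\le1$ and every admissible control,
\begin{gather}
x_{j+1}\ge x_j/C_0-\eps,\label{eq:crude}\\
\big|x_{j+1}-\|DO_je_j\|\big|\le C_0(x_j^2+\eps).\label{eq:fine}
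\end{gather}
Indeed, $|\dot\theta|=O(\theta+\eps)$, so $\theta+\eps$ changes by a bounded factor during a block. This gives \eqref{eq:crude}. When $x_j+\eps$ is small, variation of constants in \eqref{eq:lin} then gives \eqref{eq:fine}. Otherwise \eqref{eq:fine} holds on enlarging $C_0$.

\textit{Step 4 (a supermartingale).}
Let $\Ex_j$ denote expectation given the seed and $O_0,\dots,O_{j-1}$. Conditionally, $\|DO_je_j\|/x_j$ has the law of $Y=\|D\Theta\|\in[\frac12,2]$, with $\Theta$ uniform on the unit sphere. Put $\Lambda_q=\Ex Y^{-q}$.

By polar integration, $\Lambda_3$ is the volume of $\{y:\|Dy\|\le1\}$ divided by that of the unit ball. Thus $\Lambda_3=1/\det D=1$. Since $Y$ is not constant, Jensen's inequality gives $\Lambda_2<1<\Lambda_4$.

By \eqref{eq:fine}, there is $C_1$ such that, for $q=2,3,4$,
\[
\big|\Ex_jx_{j+1}^{-q}-\Lambda_qx_j^{-q}\big|\le C_1(x_j+\eps/x_j)\,x_j^{-q}
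\]
whenever $x_j+\eps/x_j\le1/(4C_0)$. Set
\begin{gather*}
\kappa=\tfrac12\min\{1-\Lambda_2,\Lambda_4-1\},\qquad A=C_1/\kappa,\\
K=4C_0\max\{2,A\},\quad\theta_*=1/K,\quad\eps_0=1/(4C_0K^2).
\end{gather*}
For $x_j\in Z\triangleq(K\eps,\theta_*)$ we have $x_j+\eps/x_j\le2/K$, and hence
\begin{align}
\Ex_jx_{j+1}^{-2}&\le(1-\kappa)x_j^{-2},\label{eq:two}\\
\Ex_jx_{j+1}^{-3}&\le x_j^{-3}+C_1(x_j^{-2}+\eps x_j^{-4}),\notag\\
\Ex_jx_{j+1}^{-4}&\ge(1+\kappa)x_j^{-4}.\notag
\end{align}
Define
\[
W(x)\triangleq x^{-3}+Ax^{-2}-A\eps x^{-4}.
\]
Its second term absorbs the nonlinearity and its third absorbs the control. Since $A\kappa=C_1$, the three inequalities give $\Ex_jW(x_{j+1})\le W(x_j)$ for $x_j\in Z$.

Let $N$ be the first index with $x_N\le K\eps$. For $j<N$, \eqref{eq:crude} gives
\begin{equation}
x_{j+1}\ge x_j/(2C_0)\ge2A\eps .
\label{eq:step}
\end{equation}
Thus $W(x_j)\ge\frac12x_j^{-3}$ for all $j\le N$. If $x_j\ge\theta_*$, then \eqref{eq:step} bounds both $W(x_j)$ and $W(x_{j+1})$ by a constant $C_2$ independent of $\eps$.

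\textit{Step 5 (proof of (b)).}
Put $l=\lceil t/T\rceil$. Let $S$ be the smaller of $N$ and the first index $j\ge l$ with $x_j\ge\theta_*$. For $l\le j<S$ we have $x_j\in Z$. By \eqref{eq:two}, $\Ex[x_j^{-2};S>j]$ decays geometrically for $j\ge l$. Since $x_j\le\pi$, it follows that $S<\infty$ almost surely.

Before time $S$, the conditional mean increment of $W(x_j)$ is at most $C_2$ for $j<l$, and at most zero for $j\ge l$. Stopping and Fatou's lemma give $\Ex W(x_S)\le C_2(1+l)$. On the event $T_s<t$ we have $S=N$, so $W(x_S)\ge\frac12(K\eps)^{-3}$. Therefore
\[
\Pr(T_s<t)\le2C_2K^3\eps^3(2+t/T),
\]
which gives \eqref{eq:lower}.

\textit{Step 6 (proof of (a)).}
For a deterministic controller, $e_j$ is determined by $O_0,\dots,O_{j-1}$, so we can choose the blocks recursively. If $x_j\ge\theta_*$, choose any $O_j$. By \eqref{eq:step}, $x_{j+1}\ge\theta_*/(2C_0)>K\eps$. If $x_j\in Z$, choose $O_j$ with $\|DO_je_j\|=2x_j$. Then \eqref{eq:fine} gives $x_{j+1}\ge\frac32x_j$. Hence $x_j\ge\theta_*$ infinitely often in the resulting scenario.
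\end{proof}

\subsection{Comparison with the Explicit Law}

Start the spacecraft at rest with a uniformly distributed attitude, so that $\theta(0)\ge\theta_*$ with probability above $\frac12$. For small $\eps$, \eqref{eq:lower} and Fubini's theorem show that every controller with preview $P$ has mean settling time at least $c\eps^{-3}$ in some fixed scenario of the family, with $c>0$ independent of $\eps$.

Under \eqref{eq:ctrl}, on the other hand, $T_0=2$ and $T_s\le t_c$ once $r<\theta_*$. With the largest $r$ allowed by \eqref{eq:gains}, Theorem~\ref{thm:stability}(c) bounds the mean by $O(\eps^{-3})$ in every scenario. \emph{The best worst-case mean settling time on this family is therefore $\Theta(\eps^{-3})$, and the explicit law attains this order without preview.}

\begin{remark}[Scope of the bounds]
In these scenarios the external torque itself generates the reference, and the total momentum far exceeds the wheel capacity. We do not claim that \eqref{eq:ctrl} is fastest on each individual problem, and its guaranteed rate can be very small.

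For example, take the data of~\cite{urrios} in SI units: principal moments $15,10,8$, $h_{\max}=5$, $u_{\max}=0.3$ and $H_0=4.8$. Their assumption (A2) restricts reference rates to about $0.013$~rad/s. The unstable free spin about the intermediate axis, at $0.48$~rad/s, satisfies (F) with $h_d=0$. The gains $k=0.28$ and $r=0.025$ satisfy \eqref{eq:gains}, but give only $\gamma\approx7\times10^{-7}$~s$^{-1}$. Proposition~\ref{prop:gas} also covers this reference, with relative margin one. We report no simulations.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For a spacecraft of known inertia with ideal wheels spanning three axes, strict feasibility with bounded rate and momentum is enough for explicit, safe, almost global tracking. This includes redundant arrays, wheels that must not cross zero speed, and unmeasured external torques. Under such torques, and for distinct principal moments, no deterministic controller with a fixed preview horizon can remove the exceptional initial states in general, and the inverse-cubic settling order is optimal in the worst case. In the torque-free setting of~\cite{urrios}, every strictly feasible reference can be made GAS, with an acquisition time at most inversely proportional to its margin.

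Remaining questions include inertia uncertainty, sampled and nonideal wheel speed loops, and the best settling order of memoryless laws when no external torque acts.

\end{document}
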